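# Exact Bounds for Bounded Integer Programs: A Short Proof of Bell's Supergroup Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell showed that if an integer program has a bounded L.P. region, then Gomory's group has a finite supergroup over which the primal-dual ascent method yields an optimal solution or establishes infeasibility. Here the theorem is derived from one application of the triangle inequality. A multiplier supplied by Gordan's theorem dominates every constraint row, and for large moduli it therefore penalizes every point of the group problem that violates the original equations. The proof gives explicit moduli and, for feasible programs, an optimal multiplier. It is illustrated on Bell's example.

---

Fisher and Shapiro [6] obtain lower bounds for integer programs by dual ascent on a Lagrangian defined over Gomory's group problem [7]. Bell [1] strengthens these bounds by reading row $i$ modulo an integer $\delta_i$. His main theorem [1, Theorem 7] says that some choice of $\delta$ closes the duality gap whenever the L.P. region is bounded (see also [2]). Bell and Shapiro [3] later gave a convergent theory in zero-one variables. Their Lagrangian ranges over a finite set, whereas Bell's relaxation leaves the nonbasic variables unbounded.

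This paper gives a shorter proof of Bell's theorem. The use of moduli too large to divide a small nonzero residual is retained from [1]. It is also familiar in constraint aggregation [5], where Poirion, Ky and Liberti [8, Section 4.1] combine it with a vector that dominates the constraint matrix. Applied to Bell's Lagrangian, these two devices make the ordinary linear multiplier term an exact penalty, a role played by a nonlinear term in augmented Lagrangian duality [4]. This observation is the contribution of the paper.

Section 1 fixes the notation and Section 2 proves the inequality. After an example, the theorem is deduced in Section 4.

## 1. The Primal and Dual Supergroup Problems

As in [1], the data are rational and the integer program is expressed in a dual feasible L.P. basis:

$$z^*=\min\{cx \mid y+Nx=b,\ \ y,x\ge 0 \text{ integer}\},\qquad c\ge 0. \tag{1}$$

The matrix $N$ has rows $N_1,\dots,N_m$. A feasible point of (1) will be called a *solution*, and a minimum over the empty set is $+\infty$. The L.P. region is

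$$P=\{x\ge0\mid Nx\le b\}.$$

The *residual* of a point $(y,x)$ is $r=y+Nx-b$. For a vector $\delta$ of positive integers, the supergroup problem has the feasible set

$$X=\{(y,x)\ge 0\text{ integer}\mid r_i\in\delta_i\mathbb Z,\ \ i=1,\dots,m\}.$$

The solutions of (1) are exactly the points of $X$ with $r=0$. The Lagrangian and its dual problem are

$$L(v)=\inf_{(y,x)\in X}(cx+vr),\qquad L^*=\sup_{v\ge0}L(v). \tag{2}$$

List the points of $X$ as $(y^t,x^t)$, with residuals $r^t$. The primal problem, numbered (13) and (14) in [1], is

$$\min\ \sum_t\lambda_t\,cx^t\qquad\text{s.t.}\qquad\sum_t\lambda_t r^t\le0, \tag{3}$$

where $\lambda$ ranges over probability vectors of finite support.

The ascent method raises $L(v)$ until no direction of ascent remains, and its answer is read from an optimal $\lambda$ in (3). What Bell's theorem establishes is that, for a suitable $\delta$, such a $\lambda$ is supported on optimal solutions of (1), and that (3) is infeasible exactly when (1) is.

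The only outside results needed are two standard theorems of the alternative [9, Chapter 7].

*Gordan.* If $Aw=0$, $w\ge0$ implies $w=0$, then some row vector $u$ makes every entry of $uA$ positive.

*Farkas.* If $P$ is empty, then some $u\ge0$ satisfies $uN\ge0$ and $ub=-1$.

## 2. The Method

**Lemma 1.** *Let $P$ be bounded, possibly empty. There are vectors $u\ge0$ and $d$, depending only on $N$ and $b$, such that whenever $\delta\ge d$,*

$$ur\ge1\quad\text{at every point of }X\text{ with }r\ne0. \tag{4}$$

**Proof.** If $P$ is empty, take $d=0$ and the Farkas vector $u$. Then $ur=uy+uNx+1\ge1$.

Otherwise $y+Nx=0$ has no nonzero nonnegative solution, since its $x$ would be an unbounded direction of $P$. Gordan's theorem gives $u$ with $u(I,N)>0$, and in particular $u>0$. Scale $u$ up until $u(I,N)$ is entrywise at least the absolute value of every row of $(I,N)$. Then

$$|y_i+N_ix|\le u(y+Nx)=ur+ub\qquad\text{for all }y,x\ge0.$$

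Put $d_i=1+ub+|b_i|$. If $r_i$ is a nonzero multiple of $\delta_i\ge d_i$, then

$$1+ub+|b_i|\ \le\ \delta_i\ \le\ |r_i|\ \le\ ur+ub+|b_i|,$$

so $ur\ge1$. ∎

Bell also treats $y$ as a remainder, with $y<\delta$. Adding this restriction to $X$ affects nothing below. It preserves (4), and it removes no solution, because a solution satisfies $y_i\le u(y+Nx)=ub<\delta_i$.

## 3. An Example

In the form (1), the example of [1, Section 3] has

$$c=(4,1),\qquad (I,N)=\begin{pmatrix}1&0&1/3&1/9\\0&1&-4&7/3\end{pmatrix},\qquad b=\begin{pmatrix}11/9\\11/3\end{pmatrix}.$$

For $u=(24,1)$, the vector $u(I,N)=(24,1,4,5)$ dominates both rows in absolute value, and $ub=33$. The lemma therefore applies with $\delta=(36,38)$.

Take the multiplier $14u$. Every point of $X$ with $r\ne0$ has Lagrangian cost at least $14$. The two solutions, given by $x=(2,5)$ and $x=(3,2)$, keep their true costs of $13$ and $14$. Hence $L(14u)=13=z^*$, and the minimizer is the optimal solution.

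The moduli of the lemma need not be the smallest that work. Bell's table shows that $(1,12)$ already closes this gap.

## 4. Convergence

Part (i) below is Bell's theorem. Part (ii) is its dual form, with the multiplier made explicit.

**Theorem 2.** *Let $P$ be bounded, possibly empty, and take $u,d$ from Lemma 1. The following hold for every positive integer vector $\delta\ge d$ and every $c\ge0$.*

*(i) Problem (3) is infeasible exactly when (1) is. Otherwise its optimal solutions are exactly the probability vectors supported on optimal solutions of (1).*

*(ii) For every $k>0$,*

$$\min\{k,z^*\}\le L(ku)\le L^*\le z^*.$$

*Thus $L^*=z^*$, whether finite or infinite. If $k>z^*$, the points attaining $L(ku)$ are exactly the optimal solutions of (1).*

**Proof.** (i) If $\lambda$ is feasible in (3), then $u\ge0$ and (4) give

$$0\ \ge\ \sum_t\lambda_t\,ur^t\ \ge\sum_{t:\ r^t\ne0}\lambda_t ,$$

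so $\lambda$ is supported on solutions. Conversely, every probability vector supported on solutions is feasible. Hence (3) minimizes an average of the costs of the finitely many solutions of (1), and (i) follows.

(ii) A solution has Lagrangian cost $cx$ for every multiplier, so $L^*\le z^*$. For the multiplier $ku$, every other point of $X$ has cost $cx+kur\ge k$. This gives the lower bound and the statement about minimizers. Letting $k\to\infty$ gives $L^*=z^*$. ∎

As in [1], the theorem concerns the problems that the ascent method solves, and the iterations themselves are the subject of [6]. With the multiplier above as a starting point, no iterations are required.

**Corollary 2.1.** *In the setting of Theorem 2, let $k>0$ exceed $cx$ throughout $P$. If $L(ku)\ge k$, then (1) is infeasible. Otherwise every point attaining $L(ku)$ is an optimal solution, and the ascent method started at $ku$ stops there.*

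**Proof.** Either $z^*=\infty$, in which case $L(ku)\ge k$, or $z^*<k$. In the second case $L(ku)=L^*=z^*<k$, so no direction of ascent exists, and part (ii) identifies the minimizers. ∎

## 5. Summary

The proof in [1] encloses $P$ in a simplex, bounds the residuals there and determines their signs. It then splits the support of $\lambda$ in two and renormalizes one part to reach a contradiction. Its link to the Lagrangian bound rests on duality for a linear program with infinitely many columns.

Inequality (4) replaces all of these steps. It needs only a theorem of the alternative for the original finite system, and it holds on the whole of $X$, so near and distant points need no separate treatment. Averaging it proves the primal statement, and adding a multiple of it to the cost proves the dual statement.
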